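# Price Expectations and Cobwebs: An Elementary Proof of Convergence

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Producers revise their price forecasts adaptively, with stepsizes that are square summable but not summable. Shocks are independent and identically distributed, prices stay in a compact convex set, and the expected dynamics form a continuous vector field with unique integral curves. Flåm and Kaniovski showed that the forecasts converge almost surely to rational expectations if every limit set of that field is an isolated singleton. We give a short, self-contained proof. It consists of one variance computation, one use of the Arzelà–Ascoli theorem, and the triangle inequality. Isolation is not needed.

Key words: cobweb models, rational expectations, stochastic approximation, chain recurrence, elementary proof.

## 1. INTRODUCTION

Think of a market for $N$ perishable goods where production must be planned one period ahead. In period $t=0,1,\dots$ producers act on a price forecast $x^t$. A shock $\xi^t$ is then drawn, and the price $p^t=p(x^t,\xi^t)$ equates supply and demand. The next forecast is

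$$x^{t+1}=(1-\lambda_t)x^t+\lambda_t p^t. \tag{1}$$

A forecast $x$ is *rational* when $x=Ep(x,\xi)$. The main theorem of Flåm and Kaniovski [7, Theorem 1] says that, under the hypotheses listed in Section 2, process (1) converges almost surely to a rational forecast if every limit set of the expected dynamics is an isolated singleton. Their proof leaves the work to the limit set theorem of Benaïm [1]. This raises a question:

(\*) *How little is needed to prove the theorem from scratch?*

The standard route, due to Benaïm and Hirsch [3] and presented in [2, Sections 4–5], has three stages. A martingale inequality controls the noise uniformly over time windows. The interpolated process is then shown to be an asymptotic pseudotrajectory of the flow. Finally, topological dynamics describes the cluster points of such curves.

The most direct account we know is Borkar's [4, Chapter 2]. It uses the martingale convergence theorem, then Gronwall's inequality, and then continuity of the flow to move an approximate orbit into the cluster set. It requires a Lipschitz field, which [7] does not assume.

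Two observations let us omit all these tools. First, realized prices are bounded, so the polygon through the forecasts is Lipschitz before any probability is used. Compactness then supplies all the uniformity required, and the noise need only vanish over windows of each fixed length. A variance computation shows that it does. Second, the limits of late pieces of the polygon are orbits that already lie in the cluster set. They can serve unchanged as the links of a chain. Thus we never estimate how far two nearby orbits drift apart.

The theorem is not new, and each device below has a precedent. Estimating variances on a grid and then filling the gaps is the idea behind Rajchman's strong law [5, Theorem 5.1.2]. Passing to limits of shifted paths is Peano's argument, as used in stochastic approximation by Kushner and Clark [9]; see also [10, Theorem 3.2], where the limits are placed in the cluster set. Cutting a path into pieces of duration between $\tau$ and $2\tau$ is standard [4]. Goebel and Teel [8, proof of Theorem 2.8] replace such pieces by solutions inside the target set, working with graphical limits in the much broader setting of hybrid systems. Our contribution is a reduction of the whole proof to these elementary steps, with no martingale theorem, Gronwall estimate, or continuous dependence on initial data.

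Section 2 lists the hypotheses, Section 3 contains the proof, and Section 4 comments on its scope.

## 2. ASSUMPTIONS AND PRELIMINARIES

The standing hypotheses are those of [7]. We write $|\cdot|$ for the Euclidean norm.

**2.1. Stepsizes.** The numbers $\lambda_t\in\,]0,1]$ satisfy

$$\sum_t\lambda_t=\infty,\qquad \sum_t\lambda_t^2<\infty. \tag{2}$$

In particular, $\lambda_t\to0$. Put $\tau_t:=\lambda_0+\dots+\lambda_{t-1}$, with $\tau_0:=0$. The intervals $I_t:=[\tau_t,\tau_{t+1}[$ partition $[0,\infty[$, and a bounded interval meets only finitely many of them.

**2.2. Uncertainty.** The shocks $\xi^0,\xi^1,\dots$ are independent, with common law $\mu$ on a measurable space $\Xi$.

**2.3. Prices.** The set $X\subset R^N$ is compact and convex, with diameter $D$. The map $p:X\times\Xi\to X$ is measurable, and $x^0\in X$ is given. By convexity, every $x^t$ lies in $X$.

**2.4. The Problem.** We want convergence to a fixed point of the mean price map

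$$f:X\to X,\qquad f(x):=\int p(x,\xi)\,\mu(d\xi),$$

which is assumed continuous. The errors $e^t:=p^t-f(x^t)$ satisfy $|e^t|\le D$. We need just one more fact about them.

**Proposition 1.** *For real numbers $a_t$, of which finitely many are nonzero,*

$$E\Big|\sum_t a_te^t\Big|^2\le D^2\sum_t a_t^2. \tag{3}$$

**Proof.** If $t'<t$, both $e^{t'}$ and $x^t$ are functions of $\xi^0,\dots,\xi^{t-1}$. Integrating first over $\xi^t$ therefore gives $E\langle e^{t'},e^t\rangle=0$. Now expand the square. □

**2.5. The Differential Equation.** The expected dynamics are

$$\dot x=h(x):=f(x)-x. \tag{4}$$

As in [7], each $y\in X$ is assumed to start a unique solution $\Phi(\cdot,y):[0,\infty[\,\to X$. The following notion goes back to Conley [6].

**Definition 1.** *A closed set $Y\subseteq X$ is internally chain recurrent if, for all $y\in Y$ and $\delta,\tau>0$, there are an integer $T\ge1$, points $y_0,\dots,y_T\in Y$ and durations $r_0,\dots,r_{T-1}\ge\tau$ such that*

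$$|y-y_0|<\delta,\qquad |\Phi(r_i,y_i)-y_{i+1}|<\delta\quad(0\le i<T),\qquad y_T=y.$$

A set $Y$ is *invariant* if $\Phi(r,y)\in Y$ whenever $y\in Y$ and $r\ge0$. A *limit set* of (4) is a nonempty set that is closed, connected, invariant and internally chain recurrent.

We use the Arzelà–Ascoli theorem in this form: any sequence of maps $[0,\infty[\,\to X$ with a common Lipschitz constant has a subsequence that converges uniformly on bounded intervals.

## 3. CONVERGENCE

Let $\omega$ denote the random set of cluster points of $\{x^t\}$. It is nonempty and compact.

**Theorem 1.** *(Convergence of forecasts for any number of goods)*

*Under the assumptions of Section 2, $\omega$ is almost surely a limit set of (4). Consequently, if every limit set of (4) is a singleton, isolated or not, then $\{x^t\}$ converges almost surely to a fixed point of $f$.*

**Proof.** For $s\in I_t$ put

$$u(s):=x^t,\qquad e(s):=e^t,\qquad z(s):=x^t+(s-\tau_t)(p^t-x^t).$$

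By (1), $z$ is the polygon through the forecasts. It stays in $X$ and is Lipschitz with constant $D$. On $I_t$ we have $|z-u|\le D\lambda_t\to0$, so $\omega$ is also the set of cluster points of $z(s)$ as $s\to\infty$. Since $p^t-x^t=h(x^t)+e^t$,

$$z(s+r)=z(s)+\int_0^r h(u(s+v))\,dv+\int_s^{s+r}e\qquad(s,r\ge0). \tag{5}$$

*Step 1: The noise averages out.* Fix an integer $m\ge1$ and divide $[0,\infty[$ into consecutive cells $J_0,J_1,\dots$ of length $1/m$. Let $a_{jt}$ be the length of $J_j\cap I_t$. Then $\int_{J_j}e=\sum_ta_{jt}e^t$ and $\sum_ja_{jt}=\lambda_t$. Hence (3) and (2) give

$$E\sum_j\Big|\int_{J_j}e\,\Big|^2\le D^2\sum_t\sum_ja_{jt}^2\le D^2\sum_t\lambda_t^2<\infty.$$

So almost surely, for every $m$, we have $\int_{J_j}e\to0$ as $j\to\infty$. Fix such an outcome for the rest of the proof.

An interval $[s,s+r]$ consists of at most $mr$ whole cells and a remainder of length at most $2/m$. Thus $\limsup_{s\to\infty}|\int_s^{s+r}e|\le2D/m$ for every $m$, that is,

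$$\lim_{s\to\infty}\int_s^{s+r}e=0\qquad\text{for each } r\ge0. \tag{6}$$

*Step 2: Late pieces of the polygon approach orbits in $\omega$.* Let $s_k\to\infty$. By Arzelà–Ascoli, along a subsequence, $z(s_k+\cdot)$ converges uniformly on bounded intervals to a continuous curve $\varphi$. Every value of $\varphi$ is a cluster point of $z$, and so belongs to $\omega$. Along the same subsequence $u(s_k+\cdot)\to\varphi$. By (6) and bounded convergence, (5) becomes in the limit

$$\varphi(r)=\varphi(0)+\int_0^rh(\varphi(v))\,dv.$$

Therefore $\varphi=\Phi(\cdot,\varphi(0))$.

*Step 3: $\omega$ is a limit set.* Given $y\in\omega$, apply Step 2 with $z(s_k)\to y$. The orbit of $y$ is then $\varphi$, which lies in $\omega$. So $\omega$ is invariant.

Suppose $\omega$ were the union of two nonempty compact sets $A$ and $B$ at distance $2\rho>0$. The continuous function $\operatorname{dist}(z(s),A)$ would take the value $\rho$ at arbitrarily late times, producing a cluster point in neither set. So $\omega$ is connected.

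For chain recurrence, fix $y\in\omega$ and $\delta,\tau>0$. There is a time $s^*$ such that each $s\ge s^*$ admits a point $w(s)\in\omega$ with

$$|z(s+r)-\Phi(r,w(s))|<\delta/2\qquad\text{for all } r\in[0,2\tau]. \tag{7}$$

Indeed, a sequence of exceptional times $s_k\to\infty$ would contradict Step 2.

Choose $a\ge s^*$ and $b\ge a+\tau$ with $|z(a)-y|<\delta/2$ and $|z(b)-y|<\delta/2$. Cut $[a,b]$ into $T:=\lfloor(b-a)/\tau\rfloor\ge1$ equal pieces. Their common length $r$ lies in $[\tau,2\tau]$. Put $y_i:=w(a+ir)$ for $0\le i<T$, and $y_T:=y$. By (7) and the choice of $b$,

$$|y_i-z(a+ir)|<\delta/2\quad(0\le i\le T),$$

$$|\Phi(r,y_i)-z(a+(i+1)r)|<\delta/2\quad(0\le i<T).$$

The triangle inequality gives $|\Phi(r,y_i)-y_{i+1}|<\delta$ and, by the choice of $a$, also $|y-y_0|<\delta$. This is the chain required in Definition 1, so $\omega$ is a limit set.

Finally, if all limit sets are singletons, then $\omega=\{\bar x\}$ for some $\bar x$, and $x^t\to\bar x$ because $X$ is compact. By invariance the solution $\Phi(\cdot,\bar x)$ is constant. Hence $h(\bar x)=0$, that is, $f(\bar x)=\bar x$. □

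Independence entered only through (3). The same proof therefore covers errors that persist from one season to the next and are not martingale differences.

**Corollary 1.** *(Convergence with serially correlated errors)*

*Keep $X$, $x^0$ and the stepsizes as in Section 2. Let $f:X\to X$ be continuous, and suppose (4) has unique solutions. Let (1) be driven by any random vectors $p^t\in X$ whose errors $e^t=p^t-f(x^t)$ satisfy*

$$|E\langle e^t,e^{t'}\rangle|\le c_{|t-t'|}\ \text{ for all } t,t',\qquad\text{where }\ \sum_{k\ge0}c_k<\infty.$$

*Then both assertions of Theorem 1 hold.*

**Proof.** Since $|a_ta_{t'}|\le(a_t^2+a_{t'}^2)/2$, inequality (3) holds with $2\sum_kc_k$ in place of $D^2$. The bound $|e^t|\le D$ and the rest of the argument are unchanged. □

## 4. CONCLUDING REMARKS

The proof shows what each hypothesis does. Square summability of the stepsizes removes the noise, and divergence of their sum makes the clock $\tau_t$ run forever. Continuity of $f$ permits the limit in (5). Uniqueness of solutions serves only to identify that limit with $\Phi$.

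The saving on the probabilistic side comes from the compactness of the price set, which is part of the model in [7]. The martingale arguments of [2] and [4] also handle unbounded noise, and the proof above does not. Nor have we revisited the further results of [7] on unstable fixed points and on markets with one or two goods.

## REFERENCES

[1] M. Benaïm, A dynamical system approach to stochastic approximations, *SIAM J. Control and Optimization* 34, 437-472 (1996).

[2] M. Benaïm, Dynamics of stochastic approximation algorithms, *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, Springer, Berlin, 1-68 (1999).

[3] M. Benaïm and M. W. Hirsch, Asymptotic pseudotrajectories and chain recurrent flows, with applications, *J. Dynamics and Differential Equations* 8, 141-176 (1996).

[4] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*, Hindustan Book Agency, New Delhi (2008).

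[5] K. L. Chung, *A Course in Probability Theory*, 2nd edition, Academic Press, New York (1974).

[6] C. Conley, *Isolated Invariant Sets and the Morse Index*, American Mathematical Society, Providence (1978).

[7] S. D. Flåm and Y. Kaniovski, Price expectations, cobwebs and stability, *Interim Report* IR-97-014, IIASA, Laxenburg (1997).

[8] R. K. Goebel and A. R. Teel, Chain transitivity in generalized hybrid dynamics with application to simulation and stochastic approximation of hybrid systems, arXiv:2604.08807 (2026).

[9] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York (1978).

[10] S. Majewski, B. Miasojedow and E. Moulines, Analysis of nonsmooth stochastic approximation: the differential inclusion approach, arXiv:1805.01916 (2018).
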